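# How many levels of counterfactuals does open-world concept learning need?

Claude

*Autonomous unpublished manuscript*

**Abstract** A counterfactual corrects an overly general concept with an exception, which may have an exception of its own, and so on. We ask how deep this nesting must go when each level is one $\mathcal{EL}$ concept, examples are described by $\mathcal{ALC}$ concepts, and their positive and negative labels must both be entailed. With an empty T-box, five examples can force a tower of exponentials of levels. Deciding whether any number of levels suffices is then $d$-ExpTime-complete at each role depth $d\ge2$, and Tower-complete when the depth is unrestricted. With general T-boxes it is undecidable. If each level may be a disjunction of $\mathcal{EL}$ concepts, the problem is only PSpace-complete with an empty T-box and ExpTime-complete with general ones.

**Keywords** Concept learning · Counterfactuals · Nested differences · Description Logics · Computational complexity

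## 1 Introduction

### 1.1 The scenario

Domain experts often state a definition as a rule with exceptions. Vere [16] turned this habit into a learning method. One generalizes the positive examples, generalizes the negative examples covered by mistake, subtracts the second description from the first, and repeats with the roles exchanged.

Iannone, Palmisano and Fanizzi [9] brought the method to Description Logics in their system YinYang, whose generalization and counterfactual routines call each other. They also observed that counterfactuals interact badly with the Open World Assumption [9, Example 5.3].

### 1.2 Motivations

This raises a question: *when can counterfactuals alone finish the job, and after how many levels?*

For completely known examples the answer is simple. The recursion either discards an example every two levels or is stuck, so the depth of a shortest solution is at most linear in the number of examples. In an open world, however, an example stands for all its possible completions, and a level may discard only some of them.

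We answer the question for examples described in $\mathcal{ALC}$. In the table, $s$ is the input size and the numbers of levels refer to solvable problems.

| Each level is | Empty T-box | General T-box |
|---|---|---|
| an $\mathcal{EL}$ concept | Tower-complete; non-elementarily many levels | undecidable; no computable bound on levels |
| a disjunction of $\mathcal{EL}$ concepts | PSpace-complete; at most $2^{O(s^2)}$ levels | ExpTime-complete; at most $2^{2^{O(s)}}$ levels |

The main result is the upper left entry, which we refine by showing that each unit of role depth costs exactly one exponential, from depth two on.

The lower bounds concern the hypothesis language, so they apply to every learner confined to it. They do not bound the running time of YinYang, which can also introduce disjunctions and uses a weaker test on negative examples.

Section 2 reviews earlier work. Section 3 fixes the search space, and Section 4 gives the optimal way to traverse it. Section 5 shows how examples can make this traversal compute. Section 6 derives the complexity results, and Section 7 concludes. The longer proofs are in the Appendix.

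## 2 Related work

One line of research treats exceptions abstractly. Helmbold, Sloan and Warmuth [8] learn nested differences of intersection-closed classes by iterating closures. The recursion of Section 4 is theirs and Vere's, adapted to incompletely described examples.

A second line asks whether examples or formulas can be separated in a given language; see [12] for a survey. Our notion of solution is *strong separability* [6, 10], which is ExpTime-complete for $\mathcal{ALCI}$ knowledge bases and arbitrary $\mathcal{ALCI}$ separators. Botoeva et al. [3] found a contrast similar to ours in query inseparability of $\mathcal{ALC}$ knowledge bases, which is undecidable for conjunctive queries and decidable for their unions. Our treatment of disjunctive levels combines two known ideas. These are type elimination for mutual simulation, used by Lutz, Piro and Wolter [13] for T-box invariance, and the alternating chains used in separating word languages [5].

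The closest non-elementary results concern size. The $\mathcal{EL}$ lattice has very long chains [11], and Haga et al. [7] show that depth-bounded $\mathcal{EL}$ approximations of ontologies with disjunction can be non-elementarily large. Their examples already use a disjunction to transfer a subtree to a new successor, an effect we exploit. Neither result shows that small examples can force a learner along such a chain, or that separability is hard. To our knowledge, our lower bounds on levels and on complexity are new. The nesting of counters in Section 5.2 is in the tradition of Stockmeyer [15].

## 3 The search space

We use the standard syntax and semantics of $\mathcal{ALC}$ [2]. A general T-box is a finite set of concept inclusions. $\mathcal{EL}$ concepts use only $\top$, concept names, $\sqcap$ and $\exists$.

Put $\exp_0(n)=n$ and $\exp_{d+1}(n)=2^{\exp_d(n)}$. The class $d$-ExpTime is deterministic time $\exp_d(n^{O(1)})$. The class Tower is time $\exp_{f(n)}(1)$ for elementary $f$, with completeness under elementary reductions [14].

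**Definition 3.1 (multilevel counterfactual).** Let $[\,]=\bot$ and
$$[G_1,\dots,G_k]=G_1\sqcap\neg[G_2,\dots,G_k].$$
If all $G_i$ are $\mathcal{EL}$ concepts, this is a *counterfactual with $k$ levels*. If they are finite disjunctions of $\mathcal{EL}$ concepts, it is a *disjunctive counterfactual*.

**Definition 3.2 (learning problem).** The input is a T-box $\mathcal T$ and finitely many positive and negative examples, each an $\mathcal{ALC}$ concept. Let $P$ and $N$ be the disjunctions of the positive and of the negative examples. A concept $H$ is a *solution* if $P\sqsubseteq_{\mathcal T}H$ and $N\sqsubseteq_{\mathcal T}\neg H$. We write $\ell$ for the least number of levels of a counterfactual solution, with $\ell=\infty$ if there is none.

Suppose the descriptions are satisfiable and each is asserted of its own individual. Then a solution is a concept for which all the positive and negative membership assertions are entailed, as required in [9, Definition 4.1].

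We identify an $\mathcal{EL}$ concept with its finite labelled tree, which is also an interpretation. Write $u\preceq v$ if there is a homomorphism from $u$ to $v$ preserving the root. For finite trees this means $v\sqsubseteq u$.

The *product* $u\times v$ has the common root labels of $u$ and $v$, and an $r$-child $x\times y$ for each pair of $r$-children $x,y$. It is their greatest lower bound for $\preceq$ [1].

A *least model* of $X$ is a possibly infinite tree model of $\mathcal T$, with root in $X$, that maps homomorphically to every instance of $X$ in every model of $\mathcal T$. If $C_1,\dots,C_k$ have least models $t_1,\dots,t_k$, then every $\mathcal{EL}$ concept $G$ satisfies
$$C_1\sqcup\dots\sqcup C_k\sqsubseteq_{\mathcal T}G\iff G\preceq t_1\times\dots\times t_k.\tag{1}$$

## 4 Induction by counterfactuals

Let $X_j=P$ for even $j$ and $X_j=N$ for odd $j$.

**Definition 4.1 (counterfactual recursion).** Put $K_0=\top$. If $X_j\sqcap K_j$ is unsatisfiable w.r.t. $\mathcal T$, the recursion *stops at $j$*. Otherwise $K_{j+1}$ is the most specific $\mathcal{EL}$ concept subsuming $X_j\sqcap K_j$ w.r.t. $\mathcal T$.

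**Proposition 4.1 (optimality).** *Suppose the required most specific subsumers exist. If the recursion stops at $k$, then $[K_1,\dots,K_k]$ is a solution and $\ell=k$. If it never stops, then $\ell=\infty$.*

*Proof:* see Appendix. □

**Example 4.1 (a run of the recursion).** Let $\mathcal T$ be empty, and take
$$P_1=\exists r.A\sqcap\forall r.((\neg A\sqcup B)\sqcap(\neg C\sqcup D)),\qquad P_2=\exists r.A\sqcap\exists r.(B\sqcap D),$$
$$N=\forall r.((\neg B\sqcup C)\sqcap\neg D).$$
By (1),
$$K_1=\exists r.A\sqcap\exists r.B,\qquad K_2=\exists r.A\sqcap\exists r.(B\sqcap C),\qquad K_3=K_2\sqcap\exists r.(B\sqcap D).$$
Since $N\sqcap K_3$ is unsatisfiable, $\ell=3$.

In the last step the successor $B\sqcap C$ produced a successor $B\sqcap D$. The example $P_1$ wrote $D$, and the product with $P_2$ *erased* $C$. Thus the hypotheses only become more specific, yet their successors can record the states of a rewritable memory.

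**Proposition 4.2 (upper bounds).** *Let $\mathcal T$ be empty, and let the examples have size $s$ and role depth at most $d$. The required subsumers exist. For fixed $d\ge1$, a finite $\ell$ is at most $\exp_d(s^{O(1)})$, and finiteness of $\ell$ is decidable in $d$-ExpTime. For unrestricted $d$ it is decidable in Tower.*

*Proof:* see Appendix. □

## 5 Computing with counterfactuals

From now on our constructions use a single role $r$.

### 5.1 Lifting programs to examples

**Definition 5.1 (program).** A *rule* has the form $C\Rightarrow D$. Here $C$ is a tree in which every node has a label, and $D$ is either a conjunction of names or $\exists r.D_0$ for such a conjunction $D_0$. A *program of depth $e$* is a sequence $F=(R_0,\dots,R_e)$ of finite rule sets, where the rules of $R_h$ have role depth at most $e-h$.

For a tree $u$ of depth at most $e$, the tree $F(u)$ is obtained in three steps.

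1. For each node at depth $h$, find the rules of $R_h$ whose left side it satisfies.
2. Erase all labels.
3. For each match, add the names in $D$ to the node, or attach a new leaf labelled $D_0$.

Homomorphisms preserve depths and matches. Hence programs are monotone: $u\preceq v$ implies $F(u)\preceq F(v)$.

**Definition 5.2 (facts).** Let $F_1,F_2$ be programs of depth $e$ over a set $\Sigma$ of names. Let $Q\subseteq\Sigma$ be a set of *states* containing $\mathsf{Load}$ and $\mathsf{Acc}$. For $q\in Q$, let $u*_qv$ be $F_1(u)\times F_2(v)$ with all root labels other than $q$ deleted. Let $S_0$ contain only the one-node tree $\mathsf{Load}$, and put
$$Z_k=\{u*_qv: u,v\in S_k,\ q\in Q\},\qquad S_{k+1}=S_k\cup Z_k.$$
The members of the sets $S_k$ are called *facts*.

Take a primed copy $\Sigma'$ of $\Sigma$ and two further names $A,B$. Priming a concept or tree primes all its names. For $F_i=(R^i_0,\dots,R^i_e)$, put
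$$\alpha_i=\bigsqcap_{h=0}^e(\forall r.)^h\bigsqcap_{(C\Rightarrow D)\in R^i_h}(\neg C\sqcup D'),\qquad \beta=\bigsqcap_{h=0}^e(\forall r.)^h\bigsqcap_{L\in\Sigma}(\neg L'\sqcup L).$$
Let $U$ be the path with $e$ edges in which every node carries all of $\Sigma$. Let $U_q$ be the path with $e$ edges whose root carries only $q'$ and whose other nodes carry all of $\Sigma'$. The five examples are
$$\begin{aligned}
P_i&=A\sqcap\exists r.\mathsf{Load}\sqcap\forall r.\alpha_i\qquad(i=1,2),\\
P_3&=B\sqcap\exists r.\mathsf{Load}\sqcap\textstyle\bigsqcap_{q\in Q}\exists r.U_q,\\
N_1&=\neg A\sqcap\neg B\sqcap\forall r.\neg\mathsf{Acc}'\sqcap\forall r.\beta,\\
N_2&=\neg A\sqcap\neg B\sqcap\forall r.\neg\mathsf{Acc}'\sqcap\exists r.U.
\end{aligned}$$
They have role depth $e+1$ and polynomial size, and $A\sqcup B$ is a solution.

**Proposition 5.1 (simulation of programs).** *For these examples and the empty T-box, $\ell=2k+1$, where $k$ is least such that a tree in $Z_k$ has root label $\mathsf{Acc}$. If there is no such $k$, then $\ell=\infty$.*

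*Proof:* see Appendix. □

### 5.2 Timers

A node can store a letter by handing it to a new child, which returns it after a fixed delay. Doing this at every step gives a queue about as long as the delay. A binary counter kept in that queue gives an exponentially longer delay.

**Definition 5.3 (timer).** A *timer of height $h$ and delay $\pi$* consists of a program $\Phi$ of depth $h$, nonempty conjunctions of names $\mathsf{Go}$ and $\mathsf{Done}$, and a set $\mathsf{Busy}$ of names. The root of $\Phi^i(\mathsf{Go})$ must satisfy $\mathsf{Done}$ exactly when $i=\pi$, and carry a name from $\mathsf{Busy}$ exactly when $i<\pi$.

To give a timer *payloads* $a$, we add fresh names $\mathsf{Pay}_a$ and root rules $\mathsf{Pay}_a\Rightarrow\mathsf{Pay}_a$.

**Proposition 5.2 (long delays).** *For $n\ge1$ and $h\ge0$, a timer of height $h$ and delay $\pi\ge\exp_{h+1}(n)-1$ can be built in time polynomial in $n+h$.*

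*Proof:* see Appendix. □

### 5.3 Running a derivation

Queues provide space. To gain the last exponential we also need alternation, which comes from the product of two facts.

**Definition 5.4 (word system).** A *word system* over an alphabet $\Gamma$ consists of sets $\mathsf{Ax},\mathsf{Goal}\subseteq\Gamma^*$ and length-preserving relations $E_1,E_2\subseteq(\Gamma\times\Gamma)^*$, all given by finite automata. Words in $\mathsf{Ax}$ are derivable with height 0. From $w_1,w_2$ one may derive $w$ if $(w_1,w)\in E_1$ and $(w_2,w)\in E_2$. The *rank* of a word is the least height of a derivation of it.

**Proposition 5.3 (simulation of word systems).** *Given a word system and $n,e\ge1$ in unary, one can build programs $F_1,F_2$ of depth $e$ in polynomial time with the following properties, where $m\ge\exp_e(n)$ depends only on $n$ and $e$.*

1. *If a goal word of length $m$ is derivable, then some fact has root label $\mathsf{Acc}$.*
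2. *If a fact in $S_k$ has root label $\mathsf{Acc}$, then some goal word of length $m$ has rank at most $k$.*

*Proof:* see Appendix. □

## 6 Complexity evaluation

### 6.1 Conjunctive levels

**Theorem 6.1 (one exponential per role depth).** *Let the T-box be empty.*

1. *For all $d\ge2$ and $n\ge1$ there are examples of role depth $d$ and size polynomial in $n+d$ with $\exp_d(n)\le\ell<\infty$.*
2. *For each fixed $d\ge2$, deciding whether examples of role depth at most $d$ have a counterfactual solution is $d$-ExpTime-complete.*
3. *For unrestricted role depth, the problem is Tower-complete.*

*The lower bounds hold with one role, three positive and two negative examples, even when a disjunction of two concept names is a solution.*

*Proof:* Proposition 4.2 gives the upper bounds. For the lower bounds, apply Propositions 5.3 and 5.1 with $e=d-1$.

(1) Take $\mathsf{Ax}=0^*$ and $\mathsf{Goal}=1^*$, and let $E_1=E_2$ be binary increment. The goal word of length $m$ has rank $2^m-1$. Hence $\mathsf{Acc}$ first appears in some $Z_k\subseteq S_{k+1}$ with $k\ge2^m-2$. As $m\ge2$, we get $\ell=2k+1\ge2^m\ge\exp_d(n)$.

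(2) Every language in $d$-ExpTime is accepted by an alternating one-tape machine in space $\exp_{d-1}(p(|x|))$, for a polynomial $p$ [4]. We may assume that every non-halting configuration has a first and a second successor. Write configurations as words, storing the state in the scanned cell.

Let $\mathsf{Ax}$ contain the accepting halting configurations. Let $\mathsf{Goal}$ contain the initial configuration on $x$, padded with any number of blanks. Put $(w,\hat w)\in E_i$ if $\hat w$ is universal and $w$ is its $i$-th successor, or if $\hat w$ is existential and $w$ is either successor. All these sets have automata of polynomial size. For $n=p(|x|)$, the goal word of length $m$ is derivable iff the machine accepts $x$.

(3) A language in Tower is accepted in space $\exp_{f(|x|)}(1)$ for an elementary $f$. The reduction in (2), with $n=1$ and $e=f(|x|)$, takes elementary time. □

**Proposition 6.2 (general T-boxes).** *With general T-boxes, the existence of a counterfactual solution is undecidable, and no computable function of the input size bounds the finite values of $\ell$. Two positive and two negative examples suffice.*

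*Proof:* see Appendix. □

### 6.2 Disjunctive levels

In $\mathcal{ALC}$ the least common subsumer is a disjunction. Allowing it at each level removes the products, and with them the ability to erase.

**Proposition 6.3 (disjunctive counterfactuals).** *The existence of a disjunctive counterfactual solution is PSpace-complete with an empty T-box and ExpTime-complete with general T-boxes. If one exists for an input of size $s$, then $2^{O(s^2)}$ and $2^{2^{O(s)}}$ levels suffice, respectively.*

*Proof:* see Appendix. □

The tower also disappears when the examples leave no object unclassified.

**Corollary 6.4 (exhaustive examples).** *If the T-box is empty, $N\equiv\neg P$ and $\ell<\infty$, then $\ell\le2^{O(s^2)}$.*

*Proof:* see Appendix. □

## 7 Conclusion

On completely known examples, the depth of exceptions is governed by the number of examples. On open-world examples described in $\mathcal{ALC}$, with one $\mathcal{EL}$ concept per level and an empty T-box, its worst case is a tower whose height is the role depth. Five examples suffice to force this, even when one disjunction would solve the problem. This gives a theoretical reason for combining counterfactuals with disjunction, as YinYang does.

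Our hard examples use implications under value restrictions. It remains to classify the weaker example languages for which the recursion stays shallow.

## Appendix: Proofs

Two proofs use *types*. Write concepts with $\top,\neg,\sqcap,\exists$ only. A type for some given concepts is a set of their subconcepts that respects the Boolean connectives. Write $\tau\to_r\tau'$ if, for every subconcept $\exists r.C$, having $C\in\tau'$ implies $\exists r.C\in\tau$.

### Proposition 4.1 (optimality)

*Proof:* The *index* of an element is the largest $j\le k$ such that it belongs to $G_1\sqcap\dots\sqcap G_j$. An element belongs to $[G_1,\dots,G_k]$ iff its index is odd. So this concept is a solution iff, with $G_{k+1}=\bot$,
$$X_j\sqcap G_1\sqcap\dots\sqcap G_j\sqsubseteq_{\mathcal T}G_{j+1}\qquad(0\le j\le k).\tag{2}$$
If the recursion stops at $k$, then $K_1,\dots,K_k$ satisfy (2).

Conversely, let $\mathcal{EL}$ concepts $G_1,\dots,G_k$ satisfy (2). By induction, $K_j\sqsubseteq_{\mathcal T}G_1\sqcap\dots\sqcap G_j$ for each $j\le k$ that the recursion reaches. By the case $j=k$ of (2), it stops at $k$ at the latest. □

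### Proposition 4.2 (upper bounds)

*Proof:* Work in the signature of the examples. Let $\mathrm{At}_0$ be the set of names. Let $\mathrm{At}_{i+1}$ contain the names and all $\exists r.\bigsqcap S$ with $S\subseteq\mathrm{At}_i$. Every $\mathcal{EL}$ concept of depth at most $i$ is equivalent to a conjunction of members of $\mathrm{At}_i$, and
$$|\mathrm{At}_0|\le s,\qquad|\mathrm{At}_{i+1}|\le s+s\,2^{|\mathrm{At}_i|}.$$
A satisfiable concept of depth at most $d$ has a tree model of depth at most $d$ that uses only its own symbols. Its $\mathcal{EL}$ subsumers obey the same restrictions. Hence $K_{j+1}$ exists: it is the conjunction of all members of $\mathrm{At}_d$ subsuming $X_j\sqcap K_j$.

These sets of conjuncts grow with $j$. Suppose $K_{j+1}\equiv K_j$ for some $j\ge1$. Then
$$X_{j+1}\sqcap K_{j+1}\equiv X_{j-1}\sqcap K_j\equiv X_{j-1}\sqcap K_{j-1}.$$
This concept is satisfiable and $K_{j+2}\equiv K_j$, so the recursion is stationary and never stops. Thus a finite $\ell$ is at most $|\mathrm{At}_d|+1$, and $|\mathrm{At}_d|+2$ rounds decide finiteness.

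Each round tests satisfiability of concepts $Y\sqcap K_j$, where $Y$ is $X_j$ or $X_j\sqcap\neg G$ with $G\in\mathrm{At}_d$. For fixed $d$ we have $|Y|\le\exp_{d-1}(s^{O(1)})$ and $|K_j|\le\exp_d(s^{O(1)})$.

First compute the types for $Y$ that are realized in some interpretation, in time exponential in $|Y|$. Then proceed upwards through the tree $K_j$. Say that a realized type $\tau$ *fits* a node $x$ if:

- it contains the labels of $x$ that occur in $Y$, and
- each $r$-child of $x$ is fitted by some $\tau'$ with $\tau\to_r\tau'$.

Then $\tau$ fits $x$ iff some instance of the subtree at $x$ has type $\tau$. For the nontrivial direction, attach models for the children to the root of a tree model of $\tau$. The relations $\to_r$ ensure that its type is unchanged, and names outside $Y$ can be made true everywhere.

So $Y\sqcap K_j$ is satisfiable iff a type containing $Y$ fits the root. The test is exponential in $|Y|$ and polynomial in $|K_j|$, giving total time $\exp_d(s^{O(1)})$. For unrestricted $d\le s$, the time is bounded by a tower of height $O(s)$. □

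### Proposition 5.1 (simulation of programs)

*Proof:* For a set $S$ of trees, let $\langle S\rangle$ have an unlabelled root with the members of $S$ as children. Put $Z_{-1}=\emptyset$, and note that $Z_{k-1}\subseteq Z_k$. We show that, until the recursion stops,
$$K_{2k+1}\equiv\langle S_k\cup Z_k'\rangle,\qquad K_{2k+2}\equiv\langle S_{k+1}\cup Z_k'\rangle.$$

*Positive step.* Let $g=\langle S_k\cup Z'_{k-1}\rangle$. Then $P\sqcap K_{2k}\equiv P\sqcap g$. For $k=0$ this holds because $P\sqsubseteq\exists r.\mathsf{Load}$.

For $u\in S_k$, let $u^{i}$ be $u$ together with the primed right sides of all matches of $F_i$. These additions create no new matches, since every node of a left side carries an unprimed name. For the same reason, primed trees contain no matches. The least models are therefore as follows.

- For $P_i\sqcap g$ with $i=1,2$: label the root of $g$ with $A$ and replace each $u\in S_k$ by $u^i$.
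- For $P_3\sqcap g$: label the root of $g$ with $B$ and add the children $U_q$.

By (1), $K_{2k+1}$ is the product of these three trees. Its root is unlabelled, and $g$ maps into it. Consider a child $x\times y\times z$. If one of its factors is a child of $g$, then it maps into that child and contributes nothing new. The remaining children are
$$u^1\times v^2\times U_q=(u*_qv)'\qquad(u,v\in S_k,\ q\in Q).$$
The equality holds because the factor $U_q$ deletes exactly the unprimed labels and the root labels other than $q'$. This gives the formula for $K_{2k+1}$.

*Negative step.* Let $g=\langle S_k\cup Z_k'\rangle$. If a tree in $Z_k$ has root label $\mathsf{Acc}$, then $N\sqcap g$ is unsatisfiable.

Otherwise, the least model of $N_1\sqcap g$ adds the unprimed copy of every primed label, and that of $N_2\sqcap g$ adds the child $U$. In their product, a child whose second factor is not $U$ maps into a child of $g$. The children with second factor $U$ are the trees of $S_k\cup Z_k$. Again $g$ maps into the product, which gives the formula for $K_{2k+2}$.

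Proposition 4.1 completes the proof. □

### Proposition 5.2 (long delays)

*Proof:* For height 0, use names $V_i^c$ for "bit $i$ has value $c$", where $1\le i\le n$. The rules are
$$V_i^0\sqcap\bigsqcap_{j<i}V_j^1\Rightarrow V_i^1\sqcap\bigsqcap_{j<i}V_j^0,\qquad V_i^0\sqcap V_j^c\Rightarrow V_j^c\quad(j>i).$$
Put $\mathsf{Go}=\bigsqcap_iV_i^0$, $\mathsf{Done}=\bigsqcap_iV_i^1$ and $\mathsf{Busy}=\{V_1^0,\dots,V_n^0\}$. The node counts to $2^n-1$ and then loses all its labels. The delay is $2^n-1$.

Now suppose a timer with delay $\pi$ is given. Take fresh names for eight states: $\mathsf{first},\mathsf{fill},\mathsf{mark},\mathsf{stop}$ and the pairs $(b,c)\in\{0,1\}^2$. A pair has *bit* $b$ and *carry* $c$. The state $\mathsf{fill}$ has bit 0 and carry 0, and $\mathsf{mark}$ has carry 1. For a state $p$ with carry $c$, define
$$\delta(p,q)=\begin{cases}(b\oplus c,\ bc)&\text{if $q$ has bit $b$,}\\ \mathsf{mark}&\text{if }q\in\{\mathsf{first},\mathsf{mark}\}\text{ and }c=0,\\ \mathsf{stop}&\text{if }q\in\{\mathsf{first},\mathsf{mark}\}\text{ and }c=1.\end{cases}$$
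Below the root, run the given timer with the eight states as payloads. At the root, use the rules
$$\begin{aligned}
q&\Rightarrow\exists r.(\mathsf{Go}\sqcap\mathsf{Pay}_q)&&\text{for every state }q,\\
\mathsf{first}&\Rightarrow\mathsf{fill},\\
\mathsf{fill}\sqcap\exists r.(L\sqcap\mathsf{Pay}_{\mathsf{first}})&\Rightarrow\mathsf{fill}&&\text{for }L\in\mathsf{Busy},\\
p\sqcap\exists r.(\mathsf{Done}\sqcap\mathsf{Pay}_q)&\Rightarrow\delta(p,q)&&\text{where $\delta$ is defined.}
\end{aligned}$$
The new timer starts in $\mathsf{first}$, is done in $\mathsf{stop}$, and is busy in every state other than $\mathsf{stop}$.

Put $\lambda=\pi+2$. Each child evolves independently of the root. The child created from the state at time $j$ appears at time $j+1$ and is done exactly at time $j+\lambda-1$. By induction, the root has exactly one state $q_i$ at each time $i$ until it stops, and
$$q_0=\mathsf{first},\qquad q_1=\dots=q_{\lambda-1}=\mathsf{fill},\qquad q_i=\delta(q_{i-1},q_{i-\lambda})\quad(i\ge\lambda).$$
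Cut this sequence into blocks of length $\lambda$, numbered from 0. Block $k$ holds a marker followed by the $\lambda-1$ bits of $k\bmod2^{\lambda-1}$, least significant first. The last carry of a block first equals 1 in block $2^{\lambda-1}$.

Hence $\mathsf{stop}$ occurs at time $\lambda(2^{\lambda-1}+1)\ge2^{\pi+1}$, and afterwards the root has no state. The bound follows by induction on $h$. Each height adds rules of total size $O(n)$. □

### Proposition 5.3 (simulation of word systems)

*Proof:* Take the timer of height $e-1$ from Proposition 5.2, with payloads in $\Gamma\cup\{\#\}$. Let $\Phi$ be its program and $\pi$ its delay, and put $m=\pi+1$. Fix a letter $0\in\Gamma$.

*The machine.* We describe a queue machine. A transition $(p,a,q)$ removes the front letter $a$, appends a letter $\mathrm{out}(p)$, and passes from $p$ to $q$.

There is a state $\mathsf{Load}$ with output 0. There are *rest states* $\mathsf{Start},\mathsf{Win},\mathsf{Join},\mathsf{Acc}$ with output $\#$, and a transition $(\mathsf{Load},0,\mathsf{Start})$. All other states and transitions belong to five *sweeps*.

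| Sweep | From | To | Relation between old word $w$ and new word $\hat w$ |
|---|---|---|---|
| 1 | $\mathsf{Start}$ | $\mathsf{Win}$ | $\hat w\in\mathsf{Ax}$ |
| 2 | $\mathsf{Win}$ | $\mathsf{Join}$ | $(w,\hat w)\in E_1$ |
| 3 | $\mathsf{Win}$ | $\mathsf{Join}$ | $(w,\hat w)\in E_2$ |
| 4 | $\mathsf{Join}$ | $\mathsf{Win}$ | $\hat w=w$ |
| 5 | $\mathsf{Win}$ | $\mathsf{Acc}$ | $\hat w=w\in\mathsf{Goal}$ |

For a sweep from $p$ to $q$, take an automaton for its relation. The sweep has its own states $(z,c)$, where $z$ is an automaton state and $c\in\Gamma$ is the output. An automaton edge from $z$ to $\hat z$ labelled $(a,c)$ gives the transitions $((z,b),a,(\hat z,c))$ for all $b\in\Gamma$. If $z$ is initial, it also gives $(p,a,(\hat z,c))$. An accepting $z$ gives the *closing* transitions $((z,b),\#,q)$.

Let $\Delta_1$ contain all transitions except those closing sweep 3. Let $\Delta_2$ contain all except those closing sweep 2. The program $F_i$ runs $\Phi$ below the root. Its root rules are
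$$\begin{aligned}
\mathsf{Load}&\Rightarrow\mathsf{Load},\\
p&\Rightarrow\exists r.(\mathsf{Go}\sqcap\mathsf{Pay}_{\mathrm{out}(p)})&&\text{for every state }p,\\
p\sqcap\exists r.(\mathsf{Done}\sqcap\mathsf{Pay}_a)&\Rightarrow q&&\text{for }(p,a,q)\in\Delta_i.
\end{aligned}$$

*The queue of a fact.* For $j\ge1$, say that a tree $x$ *signals* $(j,a)$ if the root of $\Phi^{j-1}(x)$ satisfies $\mathsf{Done}\sqcap\mathsf{Pay}_a$. For $j\le m$, let $t_{j,a}=\Phi^{m-j}(\mathsf{Go}\sqcap\mathsf{Pay}_a)$. We claim that every tree $x$ obtained from newly created timers by $\Phi$ and products satisfies
$$x\text{ signals }(j,a)\iff j\le m\text{ and }t_{j,a}\preceq x.\tag{3}$$
Monotonicity gives the implication from right to left. The other implication holds for a new timer by Definition 5.3. It passes from $x$ to $\Phi(x)$ because $\Phi(t_{j+1,a})=t_{j,a}$. Finally, if $x\times y$ signals $(j,a)$, then both factors do, by monotonicity. So $t_{j,a}$ maps into both, and hence into their product.

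By (3), a product of two such trees signals exactly what both factors signal.

A fact $u$ has at most one root label, its *state*. Let $W(u)$ be the set of pairs signalled by the children of its root. We identify a word $w$ of length $m$ with the set of pairs (position, letter). If $u$ has state $p$, put
$$W^+(u)=\{(j-1,a):(j,a)\in W(u),\ j\ge2\}\cup\{(m,\mathrm{out}(p))\}.$$
Say that $u$ *can move to $q$ in $\Delta_i$* if $p=q=\mathsf{Load}$, or if $(1,a)\in W(u)$ for some $(p,a,q)\in\Delta_i$. The fact $u*_qv$ has state $q$ iff $u$ can move to $q$ in $\Delta_1$ and $v$ can move to $q$ in $\Delta_2$. In that case
$$W(u*_qv)=W^+(u)\cap W^+(v).\tag{4}$$

*Part 1.* By (4), the operation $u*_qu$ performs any enabled transition of $\Delta_1\cap\Delta_2$ exactly. After $m$ loading steps and one more step, we obtain a fact with state $\mathsf{Start}$ and queue $0^m$.

A sweep reads $w\#$ while appending $\#\hat w$, so it replaces the queue $w$ by $\hat w$. Sweep 1 thus yields a $\mathsf{Win}$ fact for each axiom of length $m$.

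Suppose $w_1,w_2$ have $\mathsf{Win}$ facts and $(w_i,w)\in E_i$ for $i=1,2$. Run sweeps 2 and 3 up to their closing steps. This gives facts $u,v$ with $W^+(u)=W^+(v)=w$. Then $u*_{\mathsf{Join}}v$ has state $\mathsf{Join}$ and queue $w$, and sweep 4 turns it into a $\mathsf{Win}$ fact.

Every derivable word of length $m$ therefore has a $\mathsf{Win}$ fact. For a goal word, sweep 5 then reaches $\mathsf{Acc}$.

*Part 2.* Products of unrelated facts may leave holes in a queue. The following observation shows that the next sweep detects them. Call $u$ and $v$ the *premises* of $u*_qv$.

> (S) Let $u_0,\dots,u_\nu$, with $\nu\ge1$, be facts with states, each a premise of the next, of which exactly the first and last are at rest. Suppose $W(u_0)\subseteq w\in\Gamma^m$. Then their states follow one sweep, $W(u_0)=w$, and $W(u_\nu)\subseteq\hat w$ for some pair $(w,\hat w)$ in the relation of that sweep.

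The states follow one sweep because different sweeps share only rest states. By (4), a letter $a$ read at step $j\le m$ satisfies $(j,a)\in W(u_0)$. It is therefore the $j$-th letter of $w$, so the sweep cannot close during these steps. Hence all $m$ letters are read, and $W(u_0)=w$.

At step $m+1$ the only readable letter is the $\#$ appended at step 1, so the sweep closes. By (4), the final queue is contained in the word appended at steps $2,\dots,m+1$. This proves (S).

We now show by induction on $k$ that every $u\in S_k$ satisfies the following, where all words have length $m$.

- (a) In state $\mathsf{Load}$ or $\mathsf{Start}$, $W(u)\subseteq0^m$.
- (b) In state $\mathsf{Win}$, $W(u)\subseteq w$ for some $w$ of rank at most $k$.
- (c) In state $\mathsf{Join}$, for each $i\in\{1,2\}$ there is $(w_i,\hat w_i)\in E_i$ with $w_i$ of rank at most $k$ and $W(u)\subseteq\hat w_i$.
- (d) In state $\mathsf{Acc}$, some goal word has rank at most $k$.

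Statement (a) follows from (4). In the other cases, follow premises backwards, through earlier sets $S_j$, to the nearest fact $u_0\in S_{k-1}$ at rest. The induction hypothesis allows us to apply (S).

For (c), do this once through each premise of $u$. The first premise enters $\mathsf{Join}$ in $\Delta_1$, hence by sweep 2. The second enters it in $\Delta_2$, hence by sweep 3.

For (b), sweep 1 gives an axiom. In the case of sweep 4, apply (S) with each of the two words that (c) provides for $u_0$. This gives $\hat w_1=W(u_0)=\hat w_2$. That word has rank at most $k$ and contains $W(u)$.

For (d), the word that (b) provides for $u_0$ is a goal word, by (S). □

### Proposition 6.2 (general T-boxes)

*Proof:* Take a deterministic Turing machine with a one-way infinite tape, started on blanks. Encode configurations over an alphabet $\Lambda$, storing the state in the scanned cell. We may assume that a special letter $\mathsf{Halt}$ appears, in the first cell, exactly when the machine halts, and that this takes at least one step.

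Let $\Sigma=\Lambda\cup\{\mathsf{Top},\mathsf{End}\}$. Let $u_k$ be the path spelling $\mathsf{Top}$, the first $k+2$ cells after $k$ steps, and $\mathsf{End}$. The next letter of a cell $b$ with neighbours $a,c$ is a function $f(a,b,c)$, where the end markers count as blanks. Let $\alpha$ be the conjunction of
$$\neg\mathsf{Top}\sqcup\mathsf{Top}',\qquad\neg\mathsf{End}\sqcup(\mathsf{blank}'\sqcap\exists r.\mathsf{End}'),\qquad\neg a\sqcup\forall r.(\neg(b\sqcap\exists r.c)\sqcup f(a,b,c)'),$$
for all $a,c\in\Sigma$ and $b\in\Lambda$. With fresh names $Y_1,\dots,Y_4$, the T-box is
$$\begin{aligned}
Y_1&\sqsubseteq\alpha\sqcap\forall r.Y_1,&Y_2&\sqsubseteq\textstyle(\bigsqcap\Sigma')\sqcap\exists r.Y_2,\\
Y_3&\sqsubseteq\textstyle\bigsqcap_{L\in\Sigma}(\neg L'\sqcup L)\sqcap\forall r.Y_3,\qquad&Y_4&\sqsubseteq\textstyle(\bigsqcap\Sigma)\sqcap\exists r.Y_4.
\end{aligned}$$
The positive examples are $\exists r.u_0\sqcap\forall r.Y_1$ and $\exists r.u_0\sqcap\exists r.Y_2$. The negative examples are $\forall r.Y_3$ and $\exists r.Y_4$, each conjoined with $\forall r.\forall r.\neg\mathsf{Halt}'$.

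Compute least models as in Proposition 5.1. The first positive example overlays each child $u_j$ with $u'_{j+1}$. The second adds an infinite path carrying $\Sigma'$, and the product with this path keeps only primed labels. The first negative example copies primed labels to unprimed ones. The second adds an infinite path carrying $\Sigma$.

Each $Y_i$ occurs in only one factor and so vanishes in the product. Both products are finite, so by (1) they are the most specific subsumers. Until the recursion stops,
$$K_{2k+1}\equiv\langle u_0,\dots,u_k,u_1',\dots,u'_{k+1}\rangle,\qquad K_{2k+2}\equiv K_{2k+1}\sqcap\exists r.u_{k+1}.$$
By Proposition 4.1, $\ell=2k-1$ if the machine halts after exactly $k$ steps, and $\ell=\infty$ if it never halts. Both claims follow from the undecidability of halting. □

### Proposition 6.3 (disjunctive counterfactuals)

*Proof:* Consider the types for $P$, $N$ and the concepts in $\mathcal T$ that respect the inclusions of $\mathcal T$. Their number is at most some $\mu=2^{O(s)}$.

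Let $\Theta_0$ contain the triples $(\rho,\sigma,\tau)$ of types such that $\sigma$ and $\tau$ contain the same names, including all names in $\rho$. Let $\Theta_{i+1}$ contain those triples in $\Theta_0$ such that, for each component $\theta$ and each $\exists r.C\in\theta$, some *witness* $(\rho',\sigma',\tau')\in\Theta_i$ satisfies
$$C\in\rho',\qquad\theta\to_r\rho',\qquad\sigma\to_r\sigma',\qquad\tau\to_r\tau'.$$
The sets $\Theta_i$ decrease, so they are constant from $i=\mu^3$ on. Let $\kappa$ be the role depth $d$ of the examples if $\mathcal T$ is empty, and $\mu^3$ otherwise. Call the input *blocked* if some triple in $\Theta_\kappa$ has $P\in\sigma$ and $N\in\tau$.

*A blocked input has no solution.* For a triple, create roots $x,y,z$ labelled by the names in its three types. For each requirement $\exists r.C\in\theta$, recursively build the trees $x',y',z'$ of a witness. Attach $x'$ to the root for $\theta$, $y'$ to $y$, and $z'$ to $z$, all by $r$-edges. Continue for $d$ levels if $\mathcal T$ is empty, and forever otherwise.

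By induction on concepts, every node satisfies exactly the subconcepts in its type. In the finite case this is asserted at depth $h$ only for subconcepts of role depth at most $d-h$. Starting from a blocking triple, we thus obtain models of $\mathcal T$ with $y$ in $P$ and $z$ in $N$.

The pairs $(x,y),(x,z),(y,z),(z,y)$, taken over all triples in the construction, form a simulation. Hence $y$ and $z$ satisfy the same $\mathcal{EL}$ concepts, and no Boolean combination of such concepts is a solution.

*An input that is not blocked has a short solution.* For elements of models of $\mathcal T$, write $x\le_i y$ if every $\mathcal{EL}$ concept of depth at most $i$ in the input signature that holds at $x$ holds at $y$. There are finitely many such concepts up to equivalence, so $x$ satisfies a most specific one, $\chi_i(x)$. If $x\le_{i+1}y$ and $x'$ is an $r$-successor of $x$, then $y$ satisfies $\exists r.\chi_i(x')$. So $y$ has an $r$-successor $y'$ with $x'\le_iy'$.

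Put $c_0=2$ and $c_{i+1}=\mu^2c_i+1$. We claim that $(\rho,\sigma,\tau)\in\Theta_i$ whenever there is a chain
$$x\le_iy_1\le_iz_1\le_i\dots\le_iy_{c_i}\le_iz_{c_i}$$
in which $x$ has type $\rho$, every $y_j$ has type $\sigma$, and every $z_j$ has type $\tau$.

The first four elements give membership in $\Theta_0$. For the step from $i$ to $i+1$, take a requirement $\exists r.C$ and a successor $x'$ of $x$, $y_1$ or $z_1$ that fulfils it. Transport $x'$ along the rest of the chain, obtaining successors
$$x'\le_iy_2'\le_iz_2'\le_i\cdots.$$
Among these $\mu^2c_i$ pairs $(y_j',z_j')$, some $c_i$ have the same pair of types. The induction hypothesis supplies the witness, which proves the claim.

Call $x_0\le_\kappa x_1\le_\kappa\cdots$ an *alternating chain* if each $x_j$ belongs to $X_j$. A chain with $2\mu^2c_\kappa$ elements contains $c_\kappa$ pairs $(x_{2j},x_{2j+1})$ with the same types. By the claim, with $x=y_1$, the input would then be blocked. So every alternating chain is shorter.

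Let $G_j$ be the disjunction of the concepts $\chi_\kappa(x_{j-1})$ over all alternating chains with $j$ elements. It is finite up to equivalence. An instance of $X_j\sqcap G_j$ extends such a chain, so
$$P\sqsubseteq_{\mathcal T}G_1,\qquad X_j\sqcap G_j\sqsubseteq_{\mathcal T}G_{j+1}.$$
Moreover $G_j=\bot$ for $j=2\mu^2c_\kappa$. By (2), there is a solution with fewer than $2\mu^2c_\kappa=2^{O(s(\kappa+1))}$ levels. This gives both stated bounds.

*Complexity.* All sets $\Theta_i$ can be computed in exponential time. Membership in $\Theta_d$ can be tested in polynomial space by a recursion of depth $d$.

For hardness, take $N=\top$. A solution then exists iff $P$ is unsatisfiable. Unsatisfiability in $\mathcal{ALC}$ is PSpace-hard with an empty T-box and ExpTime-hard with general T-boxes [2]. □

### Corollary 6.4 (exhaustive examples)

*Proof:* Since $N\equiv\neg P$, the solution $[K_1,\dots,K_\ell]$ is equivalent to $P$. By the proof of Proposition 4.2, each of $K_2,\dots,K_\ell$ is strictly more specific than its predecessor. Hence the root of the tree $K_j$ has index exactly $j$. It belongs to $P$ for odd $j$ and to $N$ for even $j$.

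These roots form an alternating chain with $\ell$ elements. The input has a solution, so it is not blocked, and the previous proof gives $\ell<2\mu^2c_d=2^{O(s^2)}$. □
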